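# Iterated Predictive Correlation Screening: A Whitening Threshold at $p=n(n-1)/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive correlation screening (PCS) selects among $p$ variables from $n\le p$ samples by transforming their U-scores and correlating the result with the response. Its theory assumes that the U-scores are nearly isotropic. This paper asks whether the PCS transformation, applied repeatedly, produces isotropy by itself. For data with a density, the answer is almost surely yes if $p\ge n(n-1)/2$ and almost surely no otherwise. At or above the threshold, the scores converge geometrically to the scores whitened by Tyler's M-estimator. Below it, every limit point has period exactly two, and the scores converge to a single two-cycle when $p\ge 2n-4$. The proof rests on a descent inequality valid for all spectral filters between marginal screening and PCS. This inequality also gives global convergence for iterated ridge screening, and for Tyler's algorithm with its exponent multiplied by any factor in $(0,2)$. Finally, the limiting screening statistic has Poisson false discoveries under an arbitrary common covariance between Gaussian samples, a property that no fixed number of passes has when $n\ge5$.

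**Index Terms:** correlation screening, U-scores, partial correlation, tight frames, Tyler's M-estimator, phase transition.

## I. Introduction

When a regression has many more variables than samples, it is common to discard most variables before fitting. Sure independence screening (SIS) [2] ranks them by marginal correlation with the response. PCS, the screening stage of the SPARCS procedure of Firouzi, Hero and Rajaratnam [1], ranks them using the minimum-norm least squares solution; see also [3].

In [1], each variable is represented by a unit vector in $\mathbb R^{n-1}$, its U-score. SIS uses these vectors directly. PCS first multiplies them by the inverse of their second moment matrix and renormalizes them. The two methods are then shown to be asymptotically equivalent if that matrix is asymptotically scalar [1, Assumption 3].

The transformed vectors are again unit vectors in $\mathbb R^{n-1}$, so they can be transformed again. Does repetition make the isotropy assumption true? On correlation matrices, one pass replaces a matrix by its Moore–Penrose partial correlation matrix [4]. For a nonsingular matrix, a second pass undoes the first. The question therefore has content only when $p\ge n$.

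We obtain four results. First, every pass decreases the trace of the pseudo-inverse of the correlation matrix by an explicit sum of squares, and a similar inequality holds for all filters between SIS and PCS. Second, repeated PCS almost surely whitens the scores if $p\ge n(n-1)/2$, and almost surely oscillates otherwise. This threshold is exact for every $n\ge3$. Third, every filter strictly between SIS and PCS whitens the scores whenever Tyler's estimator exists uniquely. Fourth, the limit of the iteration has the Poisson false discovery law of [1] even for dependent samples.

The closest earlier work concerns Tyler's algorithm [5], which uses the inverse square root where PCS uses the inverse. Its limit is also known as the Forster transform [11]. Its convergence is classical [5], [6], and quantitative linear rates are proved in [7], [8]. Soma and Uschmajew [9] over-relax both half-steps of the more general operator Sinkhorn iteration. They prove local convergence, and global convergence of a geodesic version in a restricted parameter range; see also [10]. We relax one half-step and obtain global results on the whole range $(0,2)$, at its endpoint, and for filters that are not powers. To our knowledge, these results and the threshold are new.

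The iteration can also be compared with descent methods for tight frames [13]. The fixed points that we must exclude are the non-tight critical points of the frame potential, described by Benedetto and Fickus [12]. Iterating the ordinary correlation map [14] is a different problem, in which rank-one sign matrices are attracting.

Section II defines the iteration, Section III states the results, and Section IV gives two examples. Section V concludes, and the Appendix contains the proofs.

## II. Iterated predictive correlation screening

### A. U-scores and the PCS map

Throughout, $n\ge3$, $d=n-1$ and $p\ge n$. Fix a $d\times n$ matrix $\Theta$ whose rows are orthonormal and orthogonal to $\mathbf 1$. The U-score of a nonconstant data column $X\in\mathbb R^n$ is $\Theta X/|\Theta X|$.

A *frame* is a $d\times p$ matrix $U$ of rank $d$ with unit columns $u_i$. Put
$$S=UU^T,\qquad R=U^TU .$$
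For a frame of U-scores, $R$ is the sample correlation matrix. The frame is *tight* if $S=(p/d)I$, which is the exact form of [1, Assumption 3]. For invertible $A$, write $A\cdot u=Au/|Au|$, and apply this operation to frames column by column.

The PCS map is
$$T(U)=S^{-1}\cdot U .$$
This is the matrix $\tilde{\mathbb U}^x$ of [1]. If $y$ is the U-score of the response, the SIS statistic is $U^Ty$, and the normalized PCS statistic analyzed in [1] is $T(U)^Ty$. Since $R^\dagger=U^TS^{-2}U$, the Gram matrix of $T(U)$ is $R^\dagger$ rescaled to have unit diagonal.

Starting from the U-scores $U_0$ and $y_0=y$, define
$$U_{k+1}=S_k^{-1}\cdot U_k,\qquad y_{k+1}=S_k^{-1}\cdot y_k,\qquad \phi^{(k)}=U_{k+1}^Ty_k .$$
Thus $\phi^{(0)}$ is the PCS statistic.

### B. Filters between SIS and PCS

A *filter* is a continuous function $g:(0,\infty)\to(0,\infty)$ such that $g(s)$ is nonincreasing and $sg(s)$ is nondecreasing. It is *strict* if both monotonicities are strict. Put
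$$a_i=|g(S)u_i|,\qquad D=\operatorname{diag}(a),\qquad T_g(U)=g(S)UD^{-1}.$$
The extreme filters $g=1$ and $g=1/s$ give SIS and PCS. Strict filters include the ridge filters $1/(s+\lambda)$ with $\lambda>0$, and the powers $s^{-\omega/2}$ with $0<\omega<2$. Tyler's algorithm is the case $\omega=1$.

## III. Asymptotic analysis

### A. Notations and assumptions

We write $|\cdot|$ for Euclidean and Frobenius norms, and $U_B$ for the columns of $U$ indexed by $B$. Let
$$p_c=d(d+1)/2=n(n-1)/2 .$$

**Assumption 1.** For every nonempty proper subset $B$ of $\{1,\dots,p\}$, $\operatorname{rank}U_{0,B}>|B|d/p$.

This holds if $U_0$ is in *general position*, meaning that any $d$ columns are independent. Under Assumption 1, Tyler's equation
$$\hat\Sigma=\frac dp\sum_{i=1}^p\frac{u_{0,i}u_{0,i}^T}{u_{0,i}^T\hat\Sigma^{-1}u_{0,i}}$$
has a positive definite solution, unique up to scale [5], [6], [7, Thm. 2.1]. A frame $A\cdot U_0$ is tight exactly when $A^TA\propto\hat\Sigma^{-1}$. We call these the *Tyler frames* of $U_0$. They differ by orthogonal maps and have a common Gram matrix $R_*$.

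**Assumption 2.** The $n\times p$ data matrix has a Lebesgue density.

No independence or moment condition is imposed. Assumption 2 implies general position almost surely.

### B. A descent inequality

Define $E_g(U)=\operatorname{tr}f(S)$, where $f(s)=\int_s^1g(t)^2\,dt$.

**Proposition 1.** *Let $U$ be any frame and $g$ any filter.*

*(a) If $P'$ is the orthogonal projection onto the row space of $T_g(U)$, then*
$$E_g(T_gU)\le E_g(U)-|UD(I-P')|^2. \tag{1}$$
*Every orbit of $T_g$ lies in a compact set of frames.*

*(b) Along every PCS orbit,*
$$\operatorname{tr}R_k^\dagger-\operatorname{tr}R_{k+1}^\dagger=|U_kD_k-U_{k+2}D_{k+1}|^2. \tag{2}$$
*The diagonal of $R_k^\dagger$ converges, and every limit point $U$ satisfies $T^2(U)=U$.*

*Proof:* See Appendix A. □

By the arithmetic–harmonic mean inequality, $\operatorname{tr}R^\dagger=\operatorname{tr}S^{-1}\ge d^2/p$, with equality exactly for tight frames. The next result determines whether the decreasing sequence in (2) reaches this bound.

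### C. The whitening threshold

**Proposition 2.** *Under Assumption 2, the PCS orbit has the following properties with probability one.*

*(a) If $p\ge n(n-1)/2$, then $U_k$ converges geometrically to a Tyler frame. Moreover $\phi^{(k)}\to\phi^*$, where*
$$\phi_i^*=\frac{u_{0,i}^T\hat\Sigma^{-1}y}{(u_{0,i}^T\hat\Sigma^{-1}u_{0,i})^{1/2}(y^T\hat\Sigma^{-1}y)^{1/2}} .$$

*(b) If $p<n(n-1)/2$, then $\lim_k\operatorname{tr}R_k^\dagger>d^2/p$, and every limit point has period exactly two.*

*(c) If $2n-4\le p<n(n-1)/2$, then $U_{2k}$ and $U_{2k+1}$ converge to two distinct frames.*

*Proof:* See Appendix C. □

The number $p_c$ is the dimension of the space of quadratic forms on $\mathbb R^d$. If all the $a_i$ equal $\alpha$, then $T^2(U)=U$ and the form $S^{-2}-\alpha^2I$ vanishes at every column. For $p_c$ generic directions this forces tightness. The main difficulty is that a generic orbit may approach a degenerate frame, where this count no longer applies.

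The threshold occurs at practical sizes. For $p=10000$ it separates $n\le141$ from $n\ge142$, and the prediction simulations of [1] at this dimension use $130\le n\le200$.

### D. Global convergence for strict filters

**Proposition 3.** *Under Assumption 1, for every strict filter, every limit point of the orbit is a Tyler frame. In particular $R_k\to R_*$. For $g(s)=s^{-\omega/2}$ with $0<\omega<2$, the frames $U_k$ converge geometrically.*

*Proof:* See Appendix C. □

Thus an arbitrarily small ridge penalty removes the threshold.

### E. False discoveries with dependent samples

As in [1], let $P_0(\rho,n)$ be the probability that two independent uniform unit vectors in $\mathbb R^{d}$ have absolute inner product at least $\rho$.

**Proposition 4.** *Let the $p$ predictor columns and the response column be independent, with laws $N(\mu_j\mathbf 1,\sigma_j^2\Gamma)$, where $\sigma_j>0$ and $\Gamma$ is a common positive definite $n\times n$ matrix. Fix $n$ and $\Gamma$, and let $p\to\infty$ with $pP_0(\rho_p,n)\to\Lambda\in(0,\infty)$.*

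*(a) The law of $\phi^*$ does not depend on $\Gamma$, and $\#\{i:|\phi_i^*|\ge\rho_p\}$ converges in law to $\mathrm{Poisson}(\Lambda)$.*

*(b) Suppose $n\ge5$ and $\Theta\Gamma\Theta^T$ is not scalar. For every fixed $k$, the count $\#\{i:|\phi_i^{(k)}|\ge\rho_p\}$ has a limit law that is not Poisson.*

*Proof:* See Appendix D. □

Part (a) is a consequence of Tyler's equivariance and consistency results [5]. Part (b) shows that a fixed number of passes cannot replace the limit.

## IV. Examples

*a) Explicit two-cycles.* Let $n=4$, $0<\vartheta<\pi/2$ and
$$u_j=\big(\sin\vartheta\cos(2\pi j/p),\ \sin\vartheta\sin(2\pi j/p),\ \cos\vartheta\big)^T .$$
Then $S=p\operatorname{diag}(\tfrac12\sin^2\vartheta,\tfrac12\sin^2\vartheta,\cos^2\vartheta)$, so $T$ replaces $\tan\vartheta$ by $2/\tan\vartheta$. The frame is in general position, and it has period two unless $\tan^2\vartheta=2$. This happens for every $p\ge4$, although $p_c=6$. General position alone therefore does not suffice in Proposition 2(a).

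*b) Rates for large $p$.* Lemma 2 below bounds the convergence rate of a power filter by $\max_\lambda|1-\omega+\omega\lambda|$, where $\lambda$ ranges over the eigenvalues of an operator $\mathcal K$. In the model of Proposition 4, these eigenvalues tend to $2/(n+1)$, by the consistency of $\hat\Sigma$ and the fourth moments of the uniform law on the sphere.

The bound thus tends to $2/(n+1)$ for Tyler's algorithm and to $(n-3)/(n+1)$ for PCS. It tends to zero for $\omega=(n+1)/(n-1)$, which is globally convergent for $n\ge4$ by Proposition 3.

## V. Conclusion

Repeating the PCS transformation almost surely enforces the isotropy assumption of [1] exactly when $p\ge n(n-1)/2$. Strict filters enforce it almost surely for all $p\ge n$.

One case is not fully resolved. For $n\le p<2n-4$ we prove that whitening fails and that all limit points have period two, but not that the limiting cycle is unique. We have also not analyzed the power of the iterated statistics.

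## VI. Appendix

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $U_0$ and $g$, but not on $k$. Primes denote successive iterates. We write $P=U^TS^{-1}U$ for the projection onto the row space of $U$. Scalar functions of vectors act entrywise.

### A. Proof of Proposition 1

*Part (a).* Put $G=Sg(S)$. Since $UDU'^T=G$,
$$UDP'=GS'^{-1}U'. \tag{3}$$
Hence $|UDP'|^2=\operatorname{tr}G^2S'^{-1}$. Also $|UD|^2=\sum_i a_i^2=\operatorname{tr}G^2S^{-1}$. Therefore
$$|UD(I-P')|^2=\operatorname{tr}G^2(S^{-1}-S'^{-1}). \tag{4}$$
The function $h(t)=f(1/t)$ satisfies $h'(1/s)=(sg(s))^2$, so it is concave. Klein's inequality states that
$$\operatorname{tr}h(Y)\le\operatorname{tr}h(X)+\operatorname{tr}h'(X)(Y-X),$$
with equality only at $Y=X$ if $h$ is strictly concave. Taking $X=S^{-1}$ and $Y=S'^{-1}$ gives (1).

For compactness we must bound $S_k$ below; note that $S_k\preceq pI$. If $f(0+)=\infty$, the lower bound follows from (1). Otherwise $\psi(s)=sg(s)^2\le\int_0^sg^2$ tends to zero as $s\to0$. Choose $s_1$ so small that $\psi(s_1)$ is less than the minimum of $\psi$ on $[\lambda_{\min}(S_0),p]$, and let $s_0$ minimize $\psi$ on $[s_1,p]$. Then $S_0\succeq s_0I$. Whenever $S\succeq s_0I$, we have $a_i\le g(s_0)$, and so
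$$S'\succeq\psi(S)/g(s_0)^2\succeq s_0I .$$

*Part (b).* For PCS we have $G=I$, so (3) reads $UDP'=U''D'$. Put
$$\Delta=UD(I-P')=UD-U''D',\qquad\delta_k=|\Delta| .$$
Now (4) is (2), and $\sum_k\delta_k^2<\infty$. The $a_{k,i}$ lie in a compact subset of $(0,\infty)$, and the columns of $\Delta$ satisfy
$$|\Delta_i|^2=(a_i-a_i')^2+a_ia_i'|u_i-u_i''|^2. \tag{5}$$
Thus $\gamma_k:=|U_{k+2}-U_k|\lesssim\delta_k\to0$, and every limit point is fixed by $T^2$.

For $z\in\mathbb R^p$, define the seminorm
$$[z]_U^2=|P\operatorname{diag}(z)(I-P)|^2=\sum_{i<j}P_{ij}^2(z_i-z_j)^2,$$
and abbreviate $[z]_k=[z]_{U_{k+1}}$. Let
$$W=UD^{-1}=SU',\qquad L_kz=W\operatorname{diag}(z)(I-P').$$
The matrix $W$ has the same row space as $U'$, and its $d$ singular values are bounded above and below. Hence $|L_kz|\asymp[z]_k$. Since $\Delta=L_k(a^2)$,
$$\delta_k\asymp[a_k^2]_k\asymp[\log a_k]_k. \tag{6}$$

Put $\eta_k=\log a_{k+1}-\log a_k$, so that $|\eta_k|\lesssim\delta_k$. Expanding $a_i'=|a_iu_i-\Delta_i|$ gives $\eta_{k,i}=-\langle u_i/a_i,\Delta_i\rangle+O(\delta_k^2)$. As $\Delta=\Delta(I-P')$, it follows that
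$$\langle z,\eta_k\rangle=-\langle L_kz,\Delta\rangle+O(|z|\delta_k^2). \tag{7}$$

Apply (7) with $z=j(\log a_k)^{j-1}$ for $j=1,\dots,p$. By (6) and Taylor's formula, the power sum $\sum_i(\log a_{k,i})^j$ changes by $O(\delta_k^2)$ at step $k$, and therefore converges. So $a_k$ has finitely many limit points. Its increments tend to zero, so it converges to a vector $a_\infty$. Finally, $(R_k^\dagger)_{ii}=a_{k,i}^2$. □

### B. Preliminaries on rescaled frames

Every filter orbit has the form
$$U_k=A_kU_0\operatorname{diag}(e^{-\xi_k}),\qquad A_{k+1}=g(S_k)A_k,\qquad\xi_k=\sum_{l<k}\log a_l ,$$
with $A_0=I$. By the Cauchy–Binet formula,
$$\pi_k(I)=\frac{\det(U_{k,I})^2}{\det S_k}\ \propto\ \det(U_{0,I})^2\prod_{i\in I}e^{-2\xi_{k,i}} \tag{8}$$
is a probability distribution on $d$-element index sets. It is the determinantal measure with kernel $P_k$ [16]. In particular, the indicator of $i\in I$ has mean $(P_k)_{ii}$, and distinct indicators have covariance $-(P_k)_{ij}^2$.

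**Lemma 1.** *Let Assumption 1 hold, let $g$ be strictly decreasing, and suppose $a_k$ converges. If all columns of some limit point $U$ are eigenvectors of $UU^T$, then every limit point is a Tyler frame, and the differences $\xi_{k,i}-\xi_{k,j}$ are bounded.*

*Proof.* Suppose that along a convergent subsequence $\xi_{k,j}-\xi_{k,i}\to\infty$ for all $i\in B$ and $j\notin B$. If a basis $I$ of $U_0$ has $|I\cap B|<\operatorname{rank}U_{0,B}$, then exchanging an index outside $B$ for a suitable index in $B$ gives another basis. So $\pi_k(I)\to0$ by (8). Taking the mean of $|I\cap B|$, the limit frame satisfies
$$\sum_{i\in B}P_{ii}=\operatorname{rank}U_{0,B}. \tag{9}$$

Let $B$ index the columns of $U$ in the top eigenspace of $S$. The limit of $a_k$ equals $g(\lambda_{\max})$ on $B$ and is larger elsewhere. If $B$ were proper, (9) would apply and give
$$\operatorname{rank}U_{0,B}=|B|/\lambda_{\max}\le|B|d/p,$$
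contrary to Assumption 1. So $U$ is tight. Since $f$ is strictly convex, the tight frames are the only minimizers of $E_g$. By (1), all limit points are then tight.

If the differences were unbounded, some subsequence would have a diverging gap, and (9) would give $\operatorname{rank}U_{0,B}=|B|d/p$ for a nonempty proper $B$. So they are bounded. Consequently every limit point has the form $A\cdot U_0$. □

For a Tyler frame with columns $v_i$, define an operator on symmetric matrices by
$$\mathcal KH=\frac dp\sum_i(v_i^THv_i)\,v_iv_i^T .$$
It is self-adjoint and fixes $I$. We restrict it to the traceless matrices. Its eigenvalues do not depend on the choice of Tyler frame. Write $S_k=(p/d)(I+H_k)$.

**Lemma 2.** *Under Assumption 1, the eigenvalues of $\mathcal K$ lie in $[0,1)$. Zero is an eigenvalue exactly when the $u_{0,i}u_{0,i}^T$ do not span the symmetric matrices. If $g(s)=s^{-\omega/2}$ and all limit points are Tyler frames, then*
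$$\limsup_k|H_k|^{1/k}\le\max_{\lambda\in\operatorname{spec}\mathcal K}|1-\omega+\omega\lambda| .$$
*If $H_k$ decays geometrically, then $U_k$ converges geometrically, and so does $A_k$ after rescaling, with an invertible limit.*

*Proof.* We have
$$0\le\langle H,\mathcal KH\rangle=\frac dp\sum_i(v_i^THv_i)^2\le\frac dp\sum_i|Hv_i|^2=|H|^2 .$$
Equality on the right makes every $v_i$ an eigenvector of $H$. By tightness, an eigenspace of dimension $r$ then contains $rp/d$ columns, which contradicts Assumption 1 unless $H$ is scalar. Equality on the left means that $H$ is orthogonal to every $v_iv_i^T$, and such an $H$ is automatically traceless.

Expanding $(I+H)^{-\omega/2}\cdot u$ gives
$$H'=(1-\omega)H+\omega\frac dp\sum_i(u_i^THu_i)u_iu_i^T+O(|H|^2).$$
Replacing $U$ by a nearest Tyler frame changes the right side by $o(|H|)$, which proves the rate bound. The last claim follows from $A_{k+1}\propto(I+H_k)^{-\omega/2}A_k$. □

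Let $i_k$ be an index maximizing $\xi_{k,i}$, and put
$$x_{k,i}=\exp(\xi_{k,i}-\xi_{k,i_k})\in(0,1].$$

**Lemma 3.** *Let $U_0$ be in general position. There is $c>0$ such that, for every $k$, at least $p-d+1$ entries of $x_k$ exceed $c$. Moreover,*
$$1-(P_k)_{ii}\lesssim x_{k,i}^2,\qquad[z]_{U_k}^2\asymp\sum_ix_{k,i}^2(z_i-z_{i_k})^2. \tag{10}$$

*Proof.* Drop $k$, put $m=p-d$, and relabel so that $1=x_1\ge\dots\ge x_p$. Let $J$ be the complement of the random set $I$. By (8) and general position,
$$\Pr(J)\asymp\frac{\prod_{j\in J}x_j^2}{(x_1\cdots x_m)^2}.$$
Thus $1/p\le P_{11}=\Pr(1\notin J)\lesssim x_{m+1}^2$. This proves the first claim and gives $\Pr(J)\asymp\prod_{j\in J}x_j^2$. In particular, $1-P_{ii}=\Pr(i\in J)\lesssim x_i^2$.

The covariance formula gives $[z]_U^2=\operatorname{Var}\sum_{j\in J}z_j$. This variance is at most $m\sum_i\Pr(i\in J)(z_i-z_1)^2$. For the lower bound, fix $i\ne1$ and choose $J_0\subset\{2,\dots,m+1\}\setminus\{i\}$ of size $m-1$. The variance is at least
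$$\Pr(J_0\cup\{1\})\Pr(J_0\cup\{i\})(z_i-z_1)^2\gtrsim x_i^2(z_i-z_1)^2 .\qquad\square$$

Call $U_0$ *generic* if it is in general position and has the following property. After taking the quotient by the span of any $\ell$ columns, $0\le\ell\le d-1$, the symmetric squares of the other columns span a space of dimension
$$\min\{p-\ell,\ (d-\ell)(d-\ell+1)/2\}.$$
Almost every frame is generic. To see this, condition on the $\ell$ columns and add the others one at a time, using that a nonzero quadratic form vanishes only on a null set. Genericity is preserved by $U_0\mapsto A\cdot U_0$.

The next two lemmas concern PCS orbits. Put $\alpha=\max_ia_{\infty,i}$ and $\mathcal A=\{i:a_{\infty,i}=\alpha\}$. Since $\xi_k/k\to\log a_\infty$, there is $q\in(0,1)$ such that
$$x_{k,i}\lesssim q^k\quad(i\notin\mathcal A),\qquad i_k\in\mathcal A\quad\text{for large }k. \tag{11}$$

**Lemma 4.** *Let $U_0$ be generic and $p\ge2d-2$. If $p\ge p_c$, every limit point is tight. If $p<p_c$, the matrices $u_iu_i^T$ are linearly independent at every limit point.*

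*Proof.* Pass to a subsequence with $U_k\to U$ and $x_k\to x$. Let $B=\{i:x_i>0\}$ and $\ell=p-|B|$. Lemma 3 gives $\ell\le d-1$, and (11) gives $B\subset\mathcal A$.

We have $\ker U_k=\operatorname{diag}(x_k)\ker U_0$. By general position, $\operatorname{diag}(x)$ is injective on $\ker U_0$. Comparing dimensions gives
$$\ker U=\operatorname{diag}(x)\ker U_0 .$$
Hence the $\ell$ columns outside $B$ take part in no linear dependence, and $U_B$ spans a space $E$ of dimension $d-\ell$. Furthermore, up to column scalings and a linear isomorphism, $U_B$ is the image of $U_{0,B}$ modulo the span of $U_{0,B^c}$. By genericity there are two cases.

*Case 1: $p-\ell<(d-\ell)(d-\ell+1)/2$.* Then $p<p_c$, and the $u_iu_i^T$ with $i\in B$ are independent. Adding the other indices preserves independence.

*Case 2: the $u_iu_i^T$ with $i\in B$ span the symmetric tensors on $E$.* Since $|S^{-1}u_i|=\alpha$ on $B$, we get
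$$|S^{-1}v|=\alpha|v|\qquad(v\in E). \tag{12}$$
If $\ell=0$, then $U$ is tight and $p\ge p_c$. It remains to exclude $\ell\ge1$.

Let $\Pi=S^{-1}U_BU_B^T$, so that $I-\Pi=\sum_{i\notin B}S^{-1}u_iu_i^T$. Write $\|\cdot\|_*$ for the sum of the singular values. Equation (12) and the triangle inequality give
$$\|\Pi\|_*=\alpha(p-\ell),\qquad\|I-\Pi\|_*\le\sum_{i\notin B}a_{\infty,i}\le\alpha\ell .$$
The ranks of $\Pi$ and $I-\Pi$ add up to $d$, so these matrices are idempotent. In a suitable orthonormal basis,
$$\Pi=\begin{pmatrix}I&Z\\0&0\end{pmatrix},\qquad I-\Pi=\begin{pmatrix}0&-Z\\0&I\end{pmatrix}.$$
Therefore $\|\Pi\|_*=d-\ell+e$ and $\|I-\Pi\|_*=\ell+e$, where $e=\sum_j\big(\sqrt{1+\sigma_j(Z)^2}-1\big)\ge0$. It follows that $\alpha\ge1+e/\ell$. As $p\ge2d-2\ge2\ell$,
$$d-\ell+e=\alpha(p-\ell)\ge p-\ell+e .$$
This contradicts $p>d$. □

**Lemma 5.** *Let $U_0$ be in general position, and suppose the $u_iu_i^T$ are independent at every limit point. Put $\varepsilon_k=\log a_k-\log a_\infty$. Then for some $c,C>0$,*
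$$c\delta_k^2-Cq^k\le|\varepsilon_k|^2-|\varepsilon_{k+1}|^2\le C\delta_k^2+Cq^k. \tag{13}$$

*Proof.* By (6), (10) and (11),
$$[\varepsilon_k]_k\lesssim\delta_k+q^k,\qquad[a_k^2-\alpha^2e^{2\varepsilon_k}]_k\lesssim q^k .$$
Also $[e^{2\varepsilon_k}-2\varepsilon_k]_k\lesssim|\varepsilon_k|\,[\varepsilon_k]_k$. Hence $\Delta=2\alpha^2L_k\varepsilon_k+o(\delta_k)+O(q^k)$, and (7) gives
$$2\langle\varepsilon_k,\eta_k\rangle=-\delta_k^2/\alpha^2+o(\delta_k^2)+O(q^k).$$
For $i\notin\mathcal A$, we have $|\Delta_i|\le\delta_k(1-P'_{ii})^{1/2}=o(\delta_k)$. Thus (5) yields $\delta_k^2/\alpha^2=|\eta_k|^2+\gamma_k^2+o(\delta_k^2)$. Since $\varepsilon_{k+1}=\varepsilon_k+\eta_k$,
$$|\varepsilon_k|^2-|\varepsilon_{k+1}|^2=\gamma_k^2+o(\delta_k^2)+O(q^k).$$

It suffices to show that $\delta_k\lesssim\gamma_k$ for large $k$. The identity $\Delta W^T=0$ reads $\sum_i\big(u_i-(a_i'/a_i)u_i''\big)u_i^T=0$. Consequently
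$$\Big|\sum_i(1-a_i'/a_i)u_iu_i^T\Big|\lesssim\gamma_k .$$
By compactness, the $u_iu_i^T$ are uniformly independent for large $k$. So $|a'-a|\lesssim\gamma_k$, and (5) finishes the proof. □

### C. Proofs of Propositions 2 and 3

*Proof of Proposition 3.* The sequence $E_g(U_k)$ converges, so any limit point $U$ satisfies $E_g(T_gU)=E_g(U)$. By (1) and the equality case of Klein's inequality, $UD=UDP'$ and $S'=S$. Equation (3) becomes $UD=g(S)^2UD^{-1}$, that is,
$$g(S)^2u_i=a_i^2u_i .$$
Since $g$ is injective, every $u_i$ is an eigenvector of $S$, and $T_gU=U$.

Each eigenvalue of $S$ is the number of columns in its eigenspace divided by the dimension of that eigenspace. So $a_k$ has finitely many limit points. Its increments tend to zero because all limit frames are fixed, and hence it converges. Now apply Lemmas 1 and 2, noting that $|1-\omega+\omega\lambda|<1$ for $0\le\lambda<1$ and $0<\omega<2$. □

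Under Assumption 2, the law of $U_0$ is absolutely continuous on the product of spheres. It therefore suffices to prove Proposition 2 for almost every frame.

*Proof of Proposition 2(a).* Let $U_0$ be generic. Since $p\ge p_c\ge2d-2$, Lemmas 4 and 1 show that all limit points are Tyler frames. By genericity, the eigenvalues of $\mathcal K$ lie in $(0,1)$. Lemma 2 with $\omega=2$ gives geometric convergence of $U_k$, and of the rescaled $A_k$ to a matrix $A$ with $A^TA\propto\hat\Sigma^{-1}$. Thus
$$\phi^{(k)}_i=\langle A_{k+1}\cdot u_{0,i},A_k\cdot y\rangle\to\phi_i^* .\qquad\square$$

*Proof of Proposition 2(b).* Let $\mathcal N$ be the Borel set of initial frames for which $H_k\to0$. We show that $\mathcal N$ is null. This gives the strict inequality. It also gives the claim about periods, because the columns of a fixed point of $T$ are eigenvectors of $S$, so that a fixed limit point would put $U_0$ in $\mathcal N$ by Lemma 1.

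*Step 1: generic orbits in $\mathcal N$ converge geometrically.* By Lemma 1, all $x_{k,i}$ are bounded below and all limit points are Tyler frames. Genericity and $p<p_c$ then give the hypothesis of Lemma 5. The vector $a_\infty$ is constant, so (6) and (10) show that $\varepsilon_k$ is within $O(\delta_k)$ of a constant vector. Using (7) with $z=\mathbf 1$, and then (13),
$$|\langle\mathbf 1,\varepsilon_k\rangle|\lesssim\sum_{l\ge k}\delta_l^2\lesssim|\varepsilon_k|^2+q^k .$$
Hence $|\varepsilon_k|\lesssim\delta_k+q^k$ for large $k$, and (13) forces geometric decay of $\varepsilon_k$. The quantity
$$\sum_{l\ge k}\delta_l^2=\operatorname{tr}S_k^{-1}-\frac{d^2}p=\frac dp\operatorname{tr}H_k^2(I+H_k)^{-1}$$
then decays geometrically as well. By Lemma 2, the rescaled $A_k$ converge geometrically.

*Step 2: the induced map on shapes.* Fix $U_0$. For $Q\succ0$, put
$$M(Q)=\sum_i\frac{u_{0,i}u_{0,i}^T}{u_{0,i}^TQu_{0,i}} .$$
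The frame $A\cdot U_0$ has $S=AM(Q)A^T$, where $Q=A^TA$. So $T$ induces the analytic map
$$F(Q)=\big(M(Q)\,Q\,M(Q)\big)^{-1}.$$
It is homogeneous of degree one and thus acts on *shapes*, that is, positive definite matrices modulo scale.

The derivative of $M(Q)QM(Q)$ at $Q=I$ is
$$X\mapsto S_0XS_0-\sum_i(u_{0,i}^TXu_{0,i})\big(u_{0,i}u_{0,i}^TS_0+S_0u_{0,i}u_{0,i}^T\big).$$
Its determinant is a polynomial in $U_0$. If the columns are the coordinate vectors, with multiplicities $s_j\ge1$, this map multiplies $X_{jl}$ by $s_js_l$ for $j\ne l$ and $X_{jj}$ by $-s_j^2$. The determinant is therefore nonzero at one point of the connected product of spheres, and hence almost everywhere.

Fix a generic $U_0$ at which it is nonzero. By analyticity, $F$ is a local diffeomorphism at almost every shape. Preimages of null sets under $F$ are then null.

*Step 3: geometric convergence is exceptional.* Parametrize shapes by $\hat\Sigma^{-1/2}(I+X)\hat\Sigma^{-1/2}$ with $\operatorname{tr}X=0$. In these coordinates,
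$$F(X)=(2\mathcal K-I)X+O(|X|^2).$$
Write $X=X_c+X_s$, where $X_c$ is the orthogonal projection onto $\ker\mathcal K$. This kernel is nontrivial because $p<p_c$. The linear part of $F$ is $-I$ on the kernel and has norm $\theta<1$ on its complement.

Fix a rational $\beta\in(\theta,1)$, and choose $\kappa>0$ with $\theta+2\kappa<\beta<1-2\kappa$. Take a ball about $0$ on which the nonlinear part of $F$ is $\kappa$-Lipschitz. Let $\mathcal Z_\beta$ be the Borel set of points whose orbits stay in this ball and are $O(\beta^k)$.

If two points of the ball satisfy $|X_s-Y_s|\le|X_c-Y_c|$, then so do their images, and $|X_c-Y_c|$ is multiplied by at least $1-2\kappa>\beta$. Distinct points of $\mathcal Z_\beta$ therefore cannot have $X_s=Y_s$. By Fubini's theorem, $\mathcal Z_\beta$ is null.

By Step 1, if $A\cdot U_0\in\mathcal N$, then the shape of $A^TA$ lies in $\bigcup_{\beta,k}F^{-k}(\mathcal Z_\beta)$. This union is null by Step 2. So for almost every $U_0$, the set $\{A:A\cdot U_0\in\mathcal N\}$ is null. By Fubini's theorem again, $\{U_0:A\cdot U_0\in\mathcal N\}$ is null for some invertible $A$. Since $U_0\mapsto A\cdot U_0$ is a diffeomorphism, $\mathcal N$ is null. □

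*Proof of Proposition 2(c).* Let $U_0$ be generic, so that (13) holds by Lemmas 4 and 5. We prove $\sum_k\delta_k<\infty$. Since $\gamma_k\lesssim\delta_k$, both subsequences then converge, and their limits are almost surely distinct by part (b). The argument uses a time-weighted energy of the kind familiar from inertial gradient flows [17].

Put $\zeta_k=\sum_{l\le k}\varepsilon_l$, so that $|\zeta_k|=o(k)$, and put $V_N=\sum_{k=1}^Nk^2\delta_k^2$. Direct expansion gives
$$|\zeta_{k+1}-(k+1)\varepsilon_{k+1}|^2-|\zeta_k-k\varepsilon_k|^2=-2k\langle\zeta_k,\eta_k\rangle+k^2\big(|\varepsilon_{k+1}|^2-|\varepsilon_k|^2\big).$$
Summing and using (13),
$$V_N\lesssim1+\Big|\sum_{k=1}^Nk\langle\zeta_k,\eta_k\rangle\Big|. \tag{14}$$

For $\tau\ge0$, split $\zeta_k=z_k+w_k$ with
$$w_{k,i}=\max\{\log x_{k+1,i},-\tau\}.$$
We claim that, uniformly in $\tau$,
$$[z_k]_k\lesssim e^{-\tau}+(1+k+\tau)q^k,\qquad|w_k-w_{k-1}|\lesssim e^\tau\delta_k. \tag{15}$$

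Write $j=i_{k+1}$. For large $k$ and $i\in\mathcal A$, we have $\zeta_{k,i}-\zeta_{k,j}=\log x_{k+1,i}$, and so $x_{k+1,i}|z_{k,i}-z_{k,j}|\le e^{-\tau}$. The other indices are controlled by (11). The first bound now follows from (10).

For the second bound, let $b=\log a_k=\xi_{k+1}-\xi_k$. By (6) and (10),
$$|b_i-b_j|\lesssim\delta_k/x_{k+1,i}.$$
As $b$ is bounded, $x_{k,i}\asymp x_{k+1,i}$. The increment of $\max_i\xi_{k,i}$ lies between $b_{i_k}$ and $b_j$, so it equals $b_j+O(\delta_k)$. Thus $\log x_{k,i}$ changes by $O(\delta_k/x_{k+1,i})$. Its truncation changes only if $x_{k+1,i}\gtrsim e^{-\tau}$. This proves (15).

By (7),
$$k|\langle z_k,\eta_k\rangle|\lesssim k\delta_k[z_k]_k+k(|\zeta_k|+\tau)\delta_k^2 .$$
Insert this in (14). Young's inequality and $|\zeta_k|=o(k)$ allow a small multiple of $V_N$ to be absorbed on the left, leaving
$$V_N\lesssim1+\tau^2+Ne^{-2\tau}+\tau\sum_{k=1}^Nk\delta_k^2+\Big|\sum_{k=1}^Nk\langle w_k,\eta_k\rangle\Big|. \tag{16}$$

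First take $\tau=0$. Then $w_k=0$ and $V_N\lesssim N$. Summation over dyadic blocks, together with (13), gives
$$\sum_{l\ge k}\delta_l^2\lesssim\frac1k,\qquad|\varepsilon_k|\lesssim k^{-1/2},\qquad\sum_{k=1}^Nk\delta_k^2\lesssim\log(2N).$$

Next take $e^\tau=N^{1/6}$. Summation by parts gives
$$\sum_{k=1}^Nk\langle w_k,\eta_k\rangle=N\langle w_N,\varepsilon_{N+1}\rangle-\sum_{k=1}^N\langle kw_k-(k-1)w_{k-1},\varepsilon_k\rangle .$$
By (15) and the Cauchy–Schwarz inequality, its absolute value is
$$\lesssim\tau\sqrt N+e^\tau\sum_{k=1}^N\sqrt k\,\delta_k\lesssim\tau\sqrt N+e^\tau\sqrt{N\log(2N)} .$$
So (16) yields $V_N\lesssim N^{3/4}$. Finally,
$$\sum_{N<k\le2N}\delta_k\le(V_{2N}/N)^{1/2}\lesssim N^{-1/8},$$
which is summable over dyadic $N$. □

### D. Proof of Proposition 4

Put $\Gamma_0=\Theta\Gamma\Theta^T$. The $p+1$ U-scores are independent. Relative to the uniform distribution on the sphere, each has density
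$$\nu_{\Gamma_0}(u)=(\det\Gamma_0)^{-1/2}(u^T\Gamma_0^{-1}u)^{-d/2}.$$
If $u$ has this density, then $A\cdot u$ has density $\nu_{A\Gamma_0A^T}$. For unit vectors, $|\langle u,v\rangle|\ge\rho_p$ means that $u$ is within $r_p=\sqrt{2(1-\rho_p)}$ of $\pm v$. As $P_0(\rho_p,n)$ is asymptotic to a constant times $r_p^{d-1}$, we have $r_p\asymp p^{-1/(d-1)}$.

*Part (a).* Applying $A\cdot$ to all the scores replaces $\hat\Sigma$ by $A\hat\Sigma A^T$ and leaves $\phi^*$ unchanged. We may therefore take $\Gamma_0=I$. Then $\hat\Sigma$, normalized to have trace $d$, tends to $I$ almost surely [5]. So $u\mapsto\hat\Sigma^{-1/2}\cdot u$ distorts distances by factors tending uniformly to one.

For any fixed $t\in(0,1)$, with probability tending to one, the count lies between the numbers of scores within $(1-t)r_p$ and within $(1+t)r_p$ of $\pm y$. These two binomial counts have Poisson limits with means $\Lambda(1\mp t)^{d-1}$. Let $t\to0$.

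*Part (b).* Let $\Psi(\Omega)=\mathbb E[uu^T]$ under $\nu_\Omega$, and define
$$\bar A_0=I,\qquad\Gamma_k=\bar A_k\Gamma_0\bar A_k^T,\qquad\bar A_{k+1}=\Psi(\Gamma_k)^{-1}\bar A_k .$$
The map $A\mapsto A\cdot u$ is locally Lipschitz, uniformly in $u$. Induction and the central limit theorem therefore give $p^kA_k=\bar A_k+O_P(p^{-1/2})$ for each fixed $k$. Since $d\ge4$, this error is $o_P(r_p)$.

The comparison of radii used in part (a), applied conditionally on $y$, now gives a mixed Poisson limit with intensity
$$\Lambda\,\nu_{\Gamma_{k+1}}(\bar A_k\cdot y).$$
If $\Gamma_{k+1}$ is not scalar, this intensity has positive variance. The variance of the limit law then exceeds its mean, so it is not Poisson.

It remains to show that $\Gamma_{k+1}$ is not scalar when $\Gamma_k$ is not. Let $\Gamma_k$ have eigenvalues $\lambda_j$, labeled and scaled so that $\lambda_1>\lambda_2$ and $\lambda_1\lambda_2=1$. By [15, Eq. (2) and Prop. 3], $\Psi(\Gamma_k)$ has the same eigenvectors, with eigenvalues
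$$\psi_i=\frac{\lambda_i}2\int_0^\infty\frac{dt}{(1+\lambda_it)\prod_j(1+\lambda_jt)^{1/2}} .$$
Let $\chi(t)=\prod_{j\ge3}(1+\lambda_jt)^{-1/2}$, a strictly decreasing function. Substituting $t\mapsto1/t$ on $(1,\infty)$ gives
$$\frac{\psi_1}{\sqrt{\lambda_1}}-\frac{\psi_2}{\sqrt{\lambda_2}}=\frac{\sqrt{\lambda_1}-\sqrt{\lambda_2}}2\int_0^1\frac{(1-t)\big(\chi(t)-\chi(1/t)\big)}{\big((1+\lambda_1t)(1+\lambda_2t)\big)^{3/2}}\,dt>0 .$$
The eigenvalues of $\Gamma_{k+1}$ are proportional to $\lambda_i/\psi_i^2$, so they are not all equal. □
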